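\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\ellp}[1]{\ensuremath{L_{0,#1}}}
\newcommand{\vin}[1]{#1^{\mathrm{in}}}
\newcommand{\vout}[1]{#1^{\mathrm{out}}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\pf}{\noindent\textit{Proof:}~}
\newcommand{\done}{~$\Box$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{center}
{\Large \textbf{The Cost of Secondary Objectives in $L_0$ Isotonic Regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract:~}
An $L_0$ isotonic regression makes data monotonic by changing as few values as possible. Stout studied how to break ties among such regressions by a secondary objective. For $n$ linearly ordered points with $\ell$ labels we reduce the time for secondary $L_1$ or $L_2$ error from $\Theta(n\ell)$ to $O(n\log\ell)$, which is optimal as a function of $n$. For the lexical ``strong $L_0$'' objective we reduce it from $\Theta(n\ell^2)$ to $\tilde O(n\min\{\ell,\sqrt n\})$, using randomization. On arbitrary dags, secondary $L_\infty$ error needs one flow computation instead of logarithmically many. For points in any fixed dimension, secondary $L_1$ or $L_2$ error can be brought within a factor $1+\epsilon$ of optimal in $(n/\epsilon)^{1+o(1)}$ time, with the $L_0$ error exactly optimal. Minimizing it exactly requires $(n\ell)^{1-o(1)}$ time already in 4 dimensions, assuming the Strong Exponential Time Hypothesis. This bound is tight for label-valued regressions.

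\section{Introduction}

An odometer never runs backwards, but service records sometimes say that it did. If the cause is an occasional typing mistake, a natural repair is to alter as few readings as possible. Many repairs may tie. Given the readings 3, 2, 1, any one of them can be kept, but keeping the 2 moves the others least. This paper is about how much it costs to find the best of the tied repairs.

Let $G=(V,E)$ be a connected dag with $n$ vertices and $m$ edges, defining a partial order $\prec$. The data is a function $f:V\to\mathcal L$, where $\mathcal L$ is a set of $\ell$ real labels, $2\le\ell\le n$. Labels which are only ordinal are identified with $1,\dots,\ell$. A function $g$ is \textit{isotonic} if $u\prec v$ implies $g(u)\le g(v)$. It is an \textit{$L_0$ isotonic regression} of $f$ if, among isotonic functions, it differs from $f$ at the fewest vertices. Stout~\cite{Stout} considered the following ways to choose one.

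\begin{enumerate}
\item An \textit{\ellp{p} regression} minimizes $\|f-g\|_p$ among all $L_0$ isotonic regressions. Its values may be arbitrary reals, unless we call it \textit{label-valued}, in which case only functions into $\mathcal L$ compete.
\item For ordinal labels, a \textit{strong $L_0$ regression} is a label-valued isotonic function which maximizes the number of vertices with error 0, then the number with error 1, and so on.
\item The \textit{weak} versions first commit to one optimal set of unchanged vertices, and only then consider the secondary objective.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{llll}
ordering & objective & in \cite{Stout} & here\\ \hline
linear & \ellp{1}, \ellp{2} & $\Theta(n\ell)$ & $O(n\log\ell)$, Theorem~\ref{thm:linear}\\
linear & strong $L_0$ & $\Theta(n\ell^2)$ & $\tilde O(n\min\{\ell,\sqrt n\})$, Theorem~\ref{thm:strong}\\
any dag & \ellp{\infty} & $\Theta(\log n)$ flows & one flow, Theorem~\ref{thm:infty}\\
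dense dag, closure given & weak \ellp{0} & $\ell\, n^{2+o(1)}$ & $n^{2+o(1)}$, Proposition~\ref{prop:weak}\\
$d$-dimensional & \ellp{1}, \ellp{2} & weak only & factor $1+\epsilon$ in $(n/\epsilon)^{1+o(1)}$, Theorem~\ref{thm:multi}\\
\end{tabular}
\caption{Running times. The algorithm of Theorem~\ref{thm:strong} is correct with high probability.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists the improvements. The main ones are for linear orders, and improve Theorems 11 and 12 of~\cite{Stout}. When all labels are distinct, the time for \ellp{1} and \ellp{2} drops from $\Theta(n^2)$ to the optimal $\Theta(n\log n)$, and the time for strong $L_0$ drops from $\Theta(n^3)$ to $\tilde O(n^{3/2})$.

Thus a secondary $L_1$ or $L_2$ objective adds nothing to the asymptotic time on a linear order, and a secondary $L_\infty$ objective adds only linear time on any dag. Theorem~\ref{thm:lower} shows where this stops. In 4 dimensions $L_0$ regression takes $n^{1+o(1)}$ time, but \ellp{1} and \ellp{2} take essentially $\ell$ times longer unless the Strong Exponential Time Hypothesis (SETH) fails.

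Exact arithmetic operations and comparisons take unit time, and $\tilde O$ hides powers of $\log n$.

\section{Background} \label{sec:background}

A pair $(u,v)$ is \textit{violating} if $u\prec v$ and $f(u)>f(v)$, and a set with no violating pair is \textit{$f$-isotonic}. Such a set $C$ gives each vertex $v$ the \textit{window}
$$[\,\max\{f(c):c\in C,\ c\preceq v\},\ \min\{f(c):c\in C,\ c\succeq v\}\,],$$
whose ends may be infinite. To \textit{trim} a function is to move each value to the nearest point of its window. Both ends of the window are isotonic in $v$, so trimming an isotonic function gives an isotonic function equal to $f$ on $C$. Hence the $L_0$ isotonic regressions are the isotonic functions that equal $f$ on some $f$-isotonic set of maximum size.

On a linear order such a set is a longest nondecreasing subsequence, which can be found in $O(n\log\ell)$ time. On other orders it is found by a flow computation~\cite{Feelders,Mohring,Rademaker}. A \textit{violator dag} $\widehat G$, with $\widehat n$ vertices and $\widehat m$ edges, contains $V$ and has a path from $u\in V$ to a different $v\in V$ iff $(u,v)$ is violating. Its \textit{flow graph} has edges $s\to\vin v\to\vout v\to t$ for each vertex $v$ of $\widehat G$, and $\vout u\to\vin v$ for each edge $(u,v)$. The edges $(\vin v,\vout v)$ with $v\in V$ have lower bound 1, all others have lower bound 0, and there are no upper bounds. By Dilworth's theorem the minimum value of an $s$--$t$ flow is the maximum size of an $f$-isotonic set. Let $\mathcal T(\widehat n,\widehat m)$ be the time to find such a flow.

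Secondary objectives were raised by Rademaker, De Baets and De Meyer~\cite{Rademaker}, who treated label-valued regressions using a network with about $n\ell$ vertices. Networks of this kind handle any separable loss on a finite set of values~\cite{Bach,Ishikawa}. Bach~\cite{Bach} and Lim~\cite{Lim} approximate real-valued isotonic regression with nonconvex losses by discretizing. For the exact problems in Table~\ref{tab:results} we know of no published bounds better than those of~\cite{Stout}, which are shown there with current flow algorithms.

We use the following results.

\begin{itemize}
\item Flow problems with $M$ edges and integer data polynomial in $M$ can be solved in $M^{1+o(1)}$ time~\cite{Brand,Chen}.
\item A set of nodes in a digraph is \textit{closed} if no arc leaves it. A closed set of minimum weight can be found with one maximum flow~\cite{Picard}.
\item For $N$ points in a fixed dimension, one can build in $\tilde O(N)$ time a dag, with additional vertices, in which reachability among the points is their coordinate-wise order~\cite{StoutMulti}.
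\item Suppose a matrix $M$ is \textit{totally monotone}: for $j<j'$ and $i<i'$, if $M(j,i)>M(j,i')$ then $M(j',i)>M(j',i')$. The SMAWK algorithm~\cite{SMAWK} finds the leftmost minimum of every row in a number of steps linear in the number of rows plus columns. It only compares entries in a common row. Hardwick and Stout~\cite{Hardwick} used it for isotonic regression with few level sets.
\end{itemize}

\section{Secondary Optimality on Arbitrary Dags} \label{sec:dags}

One minimum flow describes every maximum $f$-isotonic set. This is the Picard--Queyranne description of all optimal cuts~\cite{PQ}, which we need in the following form. Fix a minimum flow. A set $S$ of nodes of the flow graph is \textit{tight} if $s\in S$, $t\notin S$, no edge enters $S$, and every edge leaving $S$ carries exactly its lower bound. Let $H$ have an arc $y\to x$ for each edge $(x,y)$, and also $x\to y$ if the edge carries more than its lower bound. The tight sets are the closed sets of $H$ containing $s$ but not $t$. Put
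$$C(S)=\{v\in V:\vin v\in S,\ \vout v\notin S\}.$$

\begin{lemma} \label{lem:tight}
The maximum $f$-isotonic sets are the sets $C(S)$ with $S$ tight. Further, let $S$ be tight and $v\in V\setminus C(S)$. If $\vin v\in S$ then $(v,c)$ is violating for some $c\in C(S)$, and if $\vout v\notin S$ then $(c,v)$ is violating for some $c\in C(S)$.
\end{lemma}
\pf
Suppose $S$ contains $s$ but not $t$, and no edge enters it. A path which leaves $S$ cannot return, so $C(S)$ is $f$-isotonic. The value of the flow is the total on the edges leaving $S$. This is at least $|C(S)|$, with equality iff $S$ is tight. So tight sets give maximum sets.

Conversely, given a maximum set $C$, let $S$ consist of the nodes from which some $\vin c$, $c\in C$, can be reached. No edge enters $S$, and $S$ contains no $\vout c$ with $c\in C$. Thus $C\subseteq C(S)$, so the two are equal and $S$ is tight.

Finally, $(\vin v,\vout v)$ lies on an $s$--$t$ path of edges with positive flow. This path leaves a tight $S$ exactly once, by an edge with positive lower bound, that is, at some $c\in C(S)$. This happens after $v$ if $\vin v\in S$, and before $v$ if $\vout v\notin S$.
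\done

\subsection{Strong \ellp{\infty}}

Theorem 3 of~\cite{Stout} searches over the possible errors, with one flow per probe. The search can be replaced by one pass over $H$.

\begin{theorem} \label{thm:infty}
Given $f$ on a dag $G$, and a violator dag $\widehat G$, an \ellp{\infty} regression can be found in $\mathcal T(\widehat n,\widehat m)+O(m+\widehat n+\widehat m)$ time.
\end{theorem}
\pf
In $O(m)$ time compute
$$\alpha(v)=\max_{u\preceq v}f(u)-f(v),\qquad \beta(v)=f(v)-\min_{u\succeq v}f(u).$$
Let $\err(C)=\max_{c\in C}\max\{\alpha(c),\beta(c)\}$. The function $g_0=f+(\alpha-\beta)/2$ is an ordinary $L_\infty$ isotonic regression. By~\cite[Lemma 1]{Stout}, trimming it to $C$ gives error $\max\{\|f-g_0\|_\infty,\err(C)\}$. Both terms are lower bounds for any isotonic function equal to $f$ on $C$. It therefore suffices to find a tight $S$ minimizing $\err(C(S))$.

If $(u,v)$ is violating then $\alpha(u)\le\alpha(v)$ and $\beta(u)\ge\beta(v)$. So by Lemma~\ref{lem:tight},
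\begin{equation} \label{eq:err}
\err(C(S))=\max\Big\{\max_{\vin v\in S}\alpha(v),\ \max_{\vout v\notin S}\beta(v)\Big\},
\end{equation}
where $v$ ranges over $V$. For a node $x$, let $A(x)=\infty$ if $x$ reaches $t$ in $H$. Otherwise let $A(x)$ be the largest $\alpha(v)$ such that $x$ reaches $\vin v$, or 0 if there is none. All of these values can be found in linear time by processing the strong components of $H$ in reverse topological order. Let
$$\tau=\max\Big\{A(s),\ \max_{v\in V}\min\{\beta(v),A(\vout v)\}\Big\}.$$

If $S$ is tight then (\ref{eq:err}) is at least $A(x)$ for all $x\in S$, and at least $\beta(v)$ whenever $\vout v\notin S$. Hence it is at least $\tau$, and $\tau$ is finite. The set $S^*=\{x:A(x)\le\tau\}$ is closed and contains $s$ but not $t$, so it is tight. If $\vin v\in S^*$ then $\alpha(v)\le\tau$. If $\vout v\notin S^*$ then $A(\vout v)>\tau$, so $\beta(v)\le\tau$. By (\ref{eq:err}), $S^*$ is optimal.
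\done

\subsection{Weak \ellp{0}}

For ordinal labels, the weak \ellp{0} regression of~\cite{Stout} is defined by rounds. Round 0 pins a maximum $f$-isotonic set at its labels. In round $e=1,\dots,\ell-1$, $f$ is trimmed to the windows of the pinned values. The \textit{candidates} are the unpinned vertices which this moves by exactly $e$. A largest set of candidates on which the trimmed values are isotonic is then pinned at those values. Theorem 6 of~\cite{Stout} spends a flow on the whole violator dag in each round.

\begin{proposition} \label{prop:weak}
Given the transitive closure of $G$, a weak \ellp{0} regression can be found in $n^{2+o(1)}$ time.
\end{proposition}
\pf
Round 0 takes $n^{2+o(1)}$ time. Later, each candidate is trimmed to the top or to the bottom of its window, and within either class the trimmed values are isotonic. So at least half of the $n_e$ candidates of round $e$ are pinned, and $\sum n_e\le2n$. Listing the violating pairs among the candidates and solving their flow problem takes $n_e^{2+o(1)}$ time. Maintaining the windows takes $O(n)$ time per pinned vertex, and finding the candidates takes $O(n)$ per round.
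\done

\subsection{Strong \ellp{2}}

The values of an \ellp{2} regression need not be labels, and~\cite{Stout} computes one only on linear orders. Lemma~\ref{lem:tight} allows a standard submodularity argument to be applied (compare~\cite[Proposition 2]{Bach} and~\cite{HanGomez}).

\begin{proposition} \label{prop:sfm}
For rational data on any dag, an \ellp{2} regression can be found exactly in polynomial time.
\end{proposition}
\pf
For tight $S$, let $R(S)$ be the minimum of $\sum(f-g)^2$ over isotonic $g$ equal to $f$ on $C(S)$. This is a convex quadratic program, so it can be solved exactly in polynomial time~\cite{KTK}. By Lemma~\ref{lem:tight}, any feasible $g$ has $g(v)\le f(v)$ when $\vin v\in S$, and $g(v)\ge f(v)$ when $\vout v\notin S$. Hence if $g,g'$ are optimal for $S,S'$, then $\min\{g,g'\}$ is feasible for $S\cup S'$ and $\max\{g,g'\}$ is feasible for $S\cap S'$. The total error is unchanged, so $R$ is submodular. A submodular function on the closed sets of a digraph can be minimized in polynomial time, given an evaluation oracle~\cite{Schrijver}.
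\done

\section{Multidimensional Orderings} \label{sec:multi}

Now let $V$ be a set of points in a fixed dimension $d$, ordered coordinate-wise. Theorem 7 of~\cite{Stout} finds $L_0$ and \ellp{\infty} regressions by flows on graphs of size $\tilde O(n)$, and hence in $n^{1+o(1)}$ time. Theorem~\ref{thm:infty} removes its extra logarithmic factor for \ellp{\infty}. Here we determine how far it extends to $p=1$ and $p=2$.

\subsection{Upper Bounds}

The next lemma is the layered construction of~\cite{Bach,Ishikawa,Rademaker}, keeping a node only where a loss changes.

\begin{lemma} \label{lem:steps}
Let $Y$ be a finite set of reals, and let each $v\in V$ have an integer-valued step function $\phi_v$ on $Y$. Suppose there are at most $N$ steps in all, and the losses are polynomial in $N$. Then an isotonic $g:V\to Y$ minimizing $\sum\phi_v(g(v))$ can be found in $N^{1+o(1)}$ time.
\end{lemma}
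\pf
Create a node $(v,y)$ for each $y>\min Y$ at which a step of $\phi_v$ begins, weighted by the jump there. Let $(v,y)$ imply $(v',y')$ if $v\preceq v'$ and $y\ge y'$. An isotonic $g$ gives the closed set $\{(v,y):g(v)\ge y\}$, whose weight is the loss of $g$ minus a constant. Every closed set $Z$ arises this way, from
$$g(v)=\max\big(\{\min Y\}\cup\{y:(u,y)\in Z,\ u\preceq v\}\big).$$
Implication is a $(d+1)$-dimensional ordering, so it is represented by a dag of size $\tilde O(N)$. Give the additional vertices weight 0 and find a closed set of minimum weight. One pass over the dag representing $\prec$ recovers $g$.
\done

\begin{theorem} \label{thm:multi}
Fix $d$ and $p\in\{1,2\}$. Given $f$ on $n$ $d$-dimensional points,
\begin{enumerate}
\item[a)] if the labels are integers of polynomial size, a label-valued \ellp{p} regression can be found in $(n\ell)^{1+o(1)}$ time;
\item[b)] for any real labels and $0<\epsilon\le1$, an $L_0$ isotonic regression whose $L_p$ error is at most $1+\epsilon$ times that of an \ellp{p} regression can be found in $(n/\epsilon)^{1+o(1)}$ time.
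\end{enumerate}
\end{theorem}
\pf
Part a) is the known method with current flow algorithms, and is stated for comparison with the lower bound. Use $Y=\mathcal L$ and $\phi_v(y)=|f(v)-y|^p+W\cdot[y\ne f(v)]$, where $W$ exceeds every possible total of the first term.

For b), let $g^*$ be an \ellp{p} regression and $E_p$ its error. Compute the error $E_\infty$ of an \ellp{\infty} regression, which we may assume is positive. Then $E_\infty\le E_p\le nE_\infty$. Let
$$\eta=\epsilon E_\infty/n,\qquad k_0=0,\qquad k_{i+1}=\lfloor(1+\epsilon)k_i\rfloor+1,$$
stopping at the first $r$ with $\eta k_r>3nE_\infty$. Then $r=O(\epsilon^{-1}\log(n/\epsilon))$. Let $q(e)$ be the least $\eta k_i\ge e$, or $\eta k_r$ if there is none. Always $q(e)\le(1+\epsilon)e+\eta$. Apply Lemma~\ref{lem:steps} to
$$Y=\{f(v)\pm\eta k_i: v\in V,\ i\le r\},\qquad \phi_v(y)=\big(q(|f(v)-y|)/\eta\big)^p+(nk_r^p+1)\,[y\ne f(v)],$$
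and let $g$ be the result.

Round every value of $g^*$ down to $Y$. This preserves isotonicity. It does not increase $q(|f(v)-g^*(v)|)$, because $f(v)-q(|f(v)-g^*(v)|)$ is in $Y$ and is at most $g^*(v)$. In particular, unchanged vertices stay unchanged. Comparing $g$ with this function shows that $g$ is an $L_0$ isotonic regression and that
$$\|q(|f-g|)\|_p\le(1+\epsilon)E_p+n\eta\le(1+2\epsilon)E_p<\eta k_r.$$
So $q(|f-g|)<\eta k_r$ everywhere, which implies $|f-g|\le q(|f-g|)$. Now halve $\epsilon$.
\done

\subsection{A Lower Bound in 4 Dimensions}

In the Orthogonal Vectors problem one is given two lists of $N$ subsets of $\{1,\dots,D\}$, and must decide if some set of the first list is disjoint from some set of the second. If there is a $\delta>0$ such that this takes $O(N^{2-\delta})$ time whenever $D=O(\log N)$, then SETH is false~\cite{Williams}.

\begin{theorem} \label{thm:lower}
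Let $p\in\{1,2\}$ and $0<\delta<\gamma\le1$, and assume SETH. Then no algorithm finds an \ellp{p} regression, real-valued or label-valued, in $O(n^{1+\gamma-\delta})$ time for all sets of $n$ points in 4 dimensions having $\ell\le n^\gamma$ integer labels of polynomial size.
\end{theorem}
\pf
Take sets $A_1,\dots,A_K$ and $B_1,\dots,B_N$ with $K\le N$. By adding two new elements to all of the $A_k$, and two others to all of the $B_j$, we may assume each set has at least two elements. We first encode disjointness by a linear objective on weighted \textit{sites}, and then replace the sites by unweighted data. The sites are
$$
\begin{array}{llll}
\text{site} & \text{position} & \text{weight} & \text{allowed values}\\ \hline
x_{kc}\ \ (c\in A_k) & (c,-c,\,k,-k) & -1 & \{k-N,\,k\}\\
x_k & (D,0,\,k,-k) & |A_k|-1 & [-N,N]\\
y_{jc}\ \ (c\in B_j) & (c,-c,\,K+j,N+1-j) & 1 & [-N,N]\\
y_j & (0,-D,\,K+j,N+1-j) & 1-|B_j| & [-N,N]\\
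o & (0,-D,\,K,0) & 0 & \{0\}
\end{array}
$$
Comparing coordinates shows that their order is generated by
$$x_{kc}\prec x_k,\qquad x_{kc}\prec y_{jc},\qquad o\prec y_j\prec y_{jc}.$$
Call a function $h$ on the sites \textit{feasible} if it is isotonic and takes allowed values. Up to an additive constant its weighted sum is $\Phi(h)=\sum_kX_k+\sum_jY_j$, where
$$X_k=(|A_k|-1)h(x_k)-\sum_{c\in A_k}h(x_{kc})+(k-N),\qquad
Y_j=\sum_{c\in B_j}h(y_{jc})-(|B_j|-1)h(y_j).$$

\textit{If there is no disjoint pair then $\Phi(h)\ge0$ for every feasible $h$.}
Suppose $r$ of the sites $x_{kc}$ have value $k$. If $r=0$ then $X_k\ge0$. Otherwise $h(x_k)\ge k$ and $X_k\ge(|A_k|-1-r)N$. Call $k$ \textit{raised} if $r=|A_k|$. Thus $X_k\ge-N$ if $k$ is raised, and $X_k\ge0$ if not. Let $k^*$ be the largest raised index, or 0 if there is none. Then $\sum X_k\ge-Nk^*$. Since $h(y_j)\le h(y_{jc})$ for every $c$, we have $Y_j\ge\max_ch(y_{jc})\ge0$. If $k^*>0$ then $B_j$ meets $A_{k^*}$, so $Y_j\ge k^*$. Hence $\sum Y_j\ge Nk^*$.

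\textit{If $A_k\cap B_j=\emptyset$ then some feasible $h$ has $\Phi(h)=-1$.}
Give $x_{k'}$ and all $x_{k'c}$ the value $k'$ if $k'\le k$, and $k'-N$ otherwise. Give $y_j$ and all $y_{jc}$ the value $k-1$, and give all other $y$ sites the value $k$. This is feasible, and $\Phi=-Nk+(Nk-1)$.

We now construct the data. Let $W$ be the sum of the absolute weights and $M=WN^2$. Replace each site by a chain of points, as follows.
\begin{itemize}
\item A site of weight $w>0$ becomes $w$ points labeled $-M$, and one of weight $w<0$ becomes $|w|$ points labeled $M$.
\item The chain of $x_{kc}$ continues with two more points, labeled $k$ and then $k-N$.
\item The site $o$ becomes one point labeled 0.
\item A new site below all the others becomes $W+1$ points labeled $-N$, and a new site above all the others becomes $W+1$ points labeled $N$.
\end{itemize}
To place these $n$ points, list them chain by chain in a topological order of the sites, and add $i/(n+1)$ to every coordinate of the $i$th. The sites have integer coordinates, so points of different chains compare as their sites do.

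Pair each point labeled $-M$ with its own bottom point, and each point labeled $M$ with its own top point. Also pair the last two points of each chain $x_{kc}$. These are disjoint violating pairs, so an isotonic function changes a point in each. Any feasible $h$ extends to the points by making it constant on each chain and leaving the top and bottom unchanged. The extension changes exactly one point per pair and no others. Feasible functions exist, so every $L_0$ isotonic regression $g$ has this property too. In particular $g(o)=0$, and $g$ keeps one of the labels $k$, $k-N$ in each chain $x_{kc}$. Some top point and some bottom point are unpaired, so $g$ lies in $[-N,N]$ on the chains of the original sites.

Let $g$ be an \ellp{p} regression. Define $h$ to be the kept label at $o$ and at each $x_{kc}$. At any other site, let $h$ be the minimum of $g$ on the chain if the weight is positive, and the maximum if it is negative. Then $h$ is feasible, and at every point its extension is at least as close to $f$ as $g$ is. So the extension is also an \ellp{p} regression.

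For the extension of any feasible $h$, the sum of the $p$th powers of the errors is a constant plus
$$\Phi(h)\ \text{ if }p=1,\qquad\quad 2M\Phi(h)+\sum_{\text{sites}}|w|h^2\ \text{ if }p=2,$$
and the last sum lies in $[0,M]$. The function with $\Phi=-1$ given above is label-valued. Hence in either version of the problem, the $h$ obtained from $g$ has $\Phi(h)<0$ iff there is a disjoint pair.

The instance has $N\le n=O(ND)$ and $\ell\le2K+5$. Given an Orthogonal Vectors input with $N$ large, split the first list into $O(N^{1-\gamma})$ groups of at most $N^\gamma/3$ sets. Each group gives an instance with $\ell\le n^\gamma$. The supposed algorithm would solve all of them in $\tilde O(N^{2-\delta})$ time.
\done

\section{\ellp{p} Isotonic Regression on Linear Orders} \label{sec:linear}

Let the vertices be the positions $1,\dots,n$. This section establishes the following two theorems.

\begin{theorem} \label{thm:linear}
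Given $f$ on a linear order of length $n$ with $\ell$ real labels, an \ellp{1} regression and an \ellp{2} regression can each be found deterministically in $O(n\log\ell)$ time. The \ellp{1} regression is label-valued. A label-valued \ellp{2} regression can be found in $O(\rho\,n\log\ell)$ time, where $\rho$ is the time to round a number to the nearest label.
\end{theorem}

\noindent Binary search gives $\rho=O(\log\ell)$. For equally spaced labels the floor function gives $\rho=O(1)$.

\begin{theorem} \label{thm:strong}
Given $f$ on a linear order of length $n$ with $\ell$ ordinal labels, a strong $L_0$ regression can be found, with high probability, in $O(n\min\{\ell,\sqrt n\}\log^3n)$ time.
\end{theorem}

As a function of $n$, the first bound of Theorem~\ref{thm:linear} is optimal for algebraic computation trees, since finding a longest nondecreasing subsequence already takes $\Omega(n\log n)$ steps~\cite{Ramanan}. Here is a short argument. Consider
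$$2,4,\dots,2k,\quad x_1,\dots,x_k,\quad 3,5,\dots,2k+1,$$
and let $U$ be the set of $x\in\mathbb R^k$ for which no nondecreasing subsequence has length $k+2$. In $U$ every $x_i$ avoids the intervals $[2r,2r+1]$, $1\le r\le k$. Every assignment of the $x_i$ to the $k-1$ gaps between these intervals occurs in $U$: make the values in each gap strictly decreasing. So $U$ has at least $(k-1)^k$ components, and Ben-Or's theorem~\cite{BenOr} gives $\Omega(k\log k)$.

Both algorithms minimize $\sum\phi(|f(x)-g(x)|)$ over the $L_0$ isotonic regressions, for an increasing $\phi$ with $\phi(0)=0$. Nothing is lost by keeping $g$ between the extreme labels, so set $f(0)=\min\mathcal L$ and $f(n+1)=\max\mathcal L$. Every longest nondecreasing subsequence now runs from 0 to $n+1$.

Let the \textit{layer} $\Lambda_k$ be the set of positions which occur $k$th in such a subsequence. The layers are disjoint, and they can be found in $O(n\log\ell)$ time by running the usual algorithm forwards and backwards. Within a layer $f$ is strictly decreasing, so $|\Lambda_k|\le\ell$.

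A \textit{link} is a pair $(i,j)$ with $i\in\Lambda_k$, $j\in\Lambda_{k+1}$, $i<j$ and $f(i)\le f(j)$. Its \textit{length} is $j-i$. The longest nondecreasing subsequences are exactly the paths of links from 0 to $n+1$. As observed in~\cite{Stout}, maximality implies that
\begin{equation} \label{eq:empty}
f(x)\notin[f(i),f(j)]\quad\text{for } i<x<j.
\end{equation}
Let $c(i,j)$ be the least loss of a nondecreasing function on $[i,j]$ which equals $f$ at $i$ and $j$, and is label-valued if that is required. The optimal loss is $T(n+1)$, where
$$T(0)=0,\qquad T(j)=\min\{T(i)+c(i,j):(i,j)\text{ is a link}\}.$$
There can be $\Theta(n\ell)$ links, but most of them need not be examined.

\begin{lemma} \label{lem:monge}
Let $i<i'$ be in $\Lambda_k$ and $j<j'$ be in $\Lambda_{k+1}$. If all four pairs are links then $c(i,j)+c(i',j')\le c(i,j')+c(i',j)$.
\end{lemma}
\pf
We have $i<i'<j<j'$ and $f(i')<f(i)\le f(j')<f(j)$. Let $g$ be optimal for $(i,j')$ and $h$ optimal for $(i',j)$. Then $h(i')<g(i')$ and $g(j)<h(j)$. So $g$ on $[i,i')$ followed by $\max\{g,h\}$ on $[i',j]$ is feasible for $(i,j)$. Likewise $\min\{g,h\}$ on $[i',j]$ followed by $g$ on $(j,j']$ is feasible for $(i',j')$. At each position the new functions together take the same values as $g$ and $h$.
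\done

\begin{lemma} \label{lem:smawk}
An optimal path of links can be found with $O(n)$ comparisons between values $T(i)+c(i,j)$ and $T(i')+c(i',j)$, and $O(n)$ other steps once the layers are known. The links involved, counted with repetition, have total length $O(n\ell^2)$.
\end{lemma}
\pf
Process the layers in order. For $j\in\Lambda_{k+1}$, the $i\in\Lambda_k$ linked to $j$ form a nonempty interval $I_j$ of the layer. Those to its left have $f(i)>f(j)$, and those to its right have $i>j$. Both ends of $I_j$ are nondecreasing in $j$. Define a matrix of lexically ordered pairs by
$$
M(j,i)=\begin{cases}(2,-i) & i\text{ left of }I_j\\ (0,\,T(i)+c(i,j)) & i\in I_j\\ (1,i) & i\text{ right of }I_j.\end{cases}
$$
Suppose $j<j'$, $i<i'$ and $M(j,i)>M(j,i')$. If $i$ is left of $I_{j'}$ then $M(j',i)>M(j',i')$ at once. Otherwise $i$ is not left of $I_j$ either, which forces $i,i'\in I_j$. Then $i,i'\in I_{j'}$, and Lemma~\ref{lem:monge} gives $M(j',i)>M(j',i')$. So $M$ is totally monotone, and SMAWK finds its row minima with $O(|\Lambda_k|+|\Lambda_{k+1}|)$ comparisons. These sum to $O(n)$.

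Let $i^+$ be the next position with label $f(i)$, or $n+1$ if there is none. By (\ref{eq:empty}) every link $(i,j)$ has $j\le i^+$. For each label the values $i^+-i$ sum to at most $n+1$. Each $i$ is the left end of a link in $O(\ell)$ comparisons, since layers have size at most $\ell$. The bound on the total length follows.
\done

It remains to evaluate links quickly. For a link $(i,j)$ write $a=f(i)$, $b=f(j)$ and $J=\{i+1,\dots,j-1\}$.

For $p\in\{1,2\}$, let $B$ be the least power of 2 which is at least $\min\{n,\ell^2\}$, and divide the positions into blocks of length $B$. Cutting $J$ at block boundaries gives its \textit{pieces}. By Lemma~\ref{lem:smawk} the links examined have $O(n)$ pieces in all. So it suffices to spend $O(\log B)=O(\log\ell)$ time per piece.

\subsection{$p=1$}

Let $\sigma(x)=1$ if $f(x)>a$, and $\sigma(x)=-1$ otherwise. By (\ref{eq:empty}), the loss at $x\in J$ of any value $t\in[a,b]$ is $\sigma(x)(f(x)-t)$. The total loss is thus linear on the simplex
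\begin{equation} \label{eq:simplex}
a\le g(i+1)\le\dots\le g(j-1)\le b,
\end{equation}
and is minimized at a vertex. A vertex equals $a$ up to some position $s$ and $b$ afterwards. Therefore
$$c(i,j)=\sum_{x\in J}\sigma(x)f(x)-b\sum_{x\in J}\sigma(x)+(b-a)\min_{i\le s<j}\sum_{i<x\le s}\sigma(x).$$

The three quantities needed are the sum of $\sigma f$, the sum of $\sigma$, and the minimum prefix sum of $\sigma$. For the union of two adjacent intervals they can be computed in constant time from those of the parts. Store them in a balanced tree over each block. As $a$ increases through the labels each $\sigma(x)$ changes once, and by copying the changed path we retain every version of the tree. This takes $O(n\log B)$ time, including a table of $\ell$ roots per block. Each piece is then one $O(\log B)$ range query. The links of the final path do not overlap, so their best positions $s$ can be found by scanning in $O(n)$ time.

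\subsection{$p=2$}

Let $r$ be the ordinary $L_2$ isotonic regression of $f$ on $J$. We use its classical characterization~\cite{Barlow}: a nondecreasing $r$ is this regression iff every prefix sum of $f-r$ is nonnegative, with equality at the end of $J$ and wherever $r$ increases. Summing by parts, $\sum(f-r)g\le0$ for every nondecreasing $g$, with equality if $g$ is a function of $r$. Hence
$$\sum(f-g)^2\ \ge\ \sum f^2-\sum r^2+\sum(r-g)^2,$$
with equality in the same case.

Let $\pi_0$ be the identity for real-valued regression, and rounding to the nearest label (downwards in ties) for label-valued regression. Let $\pi(t)$ be $a$ for $t\le a$, $b$ for $t\ge b$, and $\pi_0(t)$ in between. Since $\pi(t)$ is a nearest permitted value to $t$, the function $\pi\circ r$ is optimal for the link, and
\begin{equation} \label{eq:l2}
c(i,j)=\sum_{x\in J}f(x)^2+\sum_{x\in J}\big(\pi(r(x))^2-2r(x)\pi(r(x))\big).
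\end{equation}
The first sum comes from a table of prefix sums. For the second we assemble $r$ from stored parts.

Put $\psi(t)=\pi_0(t)^2-2t\pi_0(t)$. A \textit{run} is a nondecreasing step function $w$ on an interval of positions, with at most $B$ steps. It is stored so that constant time suffices to obtain the value of its $k$th step, and the sums of $1$, $w$ and $\psi(w)$ over the positions in its first $k$ steps. Consecutive steps of a run again form a run.

\begin{lemma} \label{lem:runs}
After $O(n\log B)$ operations and evaluations of $\pi_0$, any piece can be split in $O(\log B)$ time into at most two intervals whose regressions are available as runs.
\end{lemma}
\pf
On each dyadic interval of length at most $B$, run the linear-time pool adjacent violators algorithm from left to right. On reaching $x$, record the last level set of the current regression, and make the position just before that level set the parent of $x$. In the resulting tree, the path from the root to $x$ lists the steps of the regression of the prefix ending at $x$. Store depths and cumulative sums along these paths. After linear preprocessing, the ancestor at a given depth can be found in constant time~\cite{Bender}. Do the same from right to left for suffixes.

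A piece with more than one position is a suffix of the left half, followed by a prefix of the right half, of the smallest dyadic interval containing it.
\done

The next lemma uses a simultaneous binary search, like the one Overmars and van Leeuwen~\cite{OvL} use to join convex hulls.

\begin{lemma} \label{lem:merge}
Given the regressions of $q$ consecutive intervals as runs, the regression of their union can be obtained as $O(q)$ runs using $O(q\log B)$ time and $O(q)$ evaluations of $\pi_0$.
\end{lemma}
\pf
Keep the regression $u$ of the intervals processed so far as a stack of runs, and let $w$ be the next run. If $\max u\le\min w$, push $w$. Otherwise let
$$P(t)=\sum_x\max\{u(x)-t,0\},\qquad Q(t)=\sum_x\max\{t-w(x),0\}.$$
$P$ is nonincreasing, $Q$ is nondecreasing, and $P-Q$ is strictly decreasing with a root $\tau\in(\min w,\max u)$. The new regression is $\min\{u,\tau\}$ followed by $\max\{w,\tau\}$. Indeed, the change in the residuals is nonnegative on the left, nonpositive on the right, sums to 0, and is confined to the new level set of $\tau$. So the prefix sum conditions still hold.

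To locate $\tau$, first pop runs as long as the first value $\alpha$ of the top run satisfies $P(\alpha)\le Q(\alpha)$, that is, $\alpha\ge\tau$. By keeping totals for the popped runs, $P$ can be evaluated at any step of the top run in constant time. $Q(\alpha)$ takes one binary search.

Next classify the steps of the top run and of $w$ as being at most $\tau$ or greater than $\tau$. Let $\alpha$ and $\beta$ be the values of their middle unclassified steps. Both $P(\alpha)$ and $Q(\beta)$ take constant time.
\begin{itemize}
\item If $P(\alpha)\ge Q(\beta)$ then $P\ge Q$ at $\min\{\alpha,\beta\}$, so $\min\{\alpha,\beta\}\le\tau$.
\item If $P(\alpha)<Q(\beta)$ then $P<Q$ at $\max\{\alpha,\beta\}$, so $\max\{\alpha,\beta\}>\tau$.
\end{itemize}
Either way, half of the unclassified steps of one run are settled. Once one side is finished (as $u$ is if the stack is empty), replace its function by the linear function agreeing with it at $\tau$. For $P$ this is $\sum(u(x)-t)$ over the popped runs and the steps above $\tau$. For $Q$ it is $\sum(t-w(x))$ over the steps at most $\tau$. Neither sum is empty, so the difference is still strictly decreasing with root $\tau$. An ordinary binary search finishes the other side, and then $\tau$ solves a linear equation.

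Finally, truncate the top run, and push a one-step run with value $\tau$ and what remains of $w$. At most two runs are pushed per input run, so there are $O(q)$ pops in all.
\done

Apply these lemmas to the pieces of $J$. In each resulting run, two binary searches separate the steps below $a$, those between $a$ and $b$, and those above $b$. The stored sums then give the run's contribution to (\ref{eq:l2}). Altogether this uses $O(n\log\ell)$ operations and evaluations of $\pi_0$. On the links of the final path, $\pi\circ r$ is computed directly. This proves Theorem~\ref{thm:linear}.\done

\subsection{Strong $L_0$}

The labels are now $1,\dots,\ell$. Let $z=1/(4n)$. Consider an integer combination of powers of $z$ whose coefficients have absolute sum at most $2n$. Its sign is that of the nonzero coefficient with the smallest exponent. So a strong $L_0$ regression is one which maximizes the \textit{score} $\sum z^{|f(x)-g(x)|}$, and Lemma~\ref{lem:smawk} applies with $\phi(e)=1-z^e$. We never compute with $z$ numerically. The difficulty is to compare scores without writing out their $\ell$ coefficients.

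A \textit{term} is a sum of $z^{k+f(x)}$, or of $z^{k-f(x)}$, over the points $(x,f(x))$ in a rectangle. It is specified by $O(1)$ integers. All exponents used will lie in $[-2\ell,2\ell]$. An \textit{explicit} polynomial is one whose coefficients are stored in a balanced tree indexed by exponent. By path copying, changing one coefficient creates a new version in $O(\log n)$ time.

\begin{lemma} \label{lem:sign}
After $O(n\log n)$ preprocessing, consider a signed sum of $q$ terms and $O(1)$ explicit polynomials, with coefficients of absolute sum at most $2n$. Its sign can be found in $O((q+1)\log^2n)$ time. With high probability, all of any polynomial number of such tests made by a deterministic algorithm are correct.
\end{lemma}
\pf
We use fingerprints in the manner of Karp and Rabin~\cite{KR}. Take a prime $\kappa>2n$ of sufficiently large polynomial size, and a random nonzero $\zeta$ modulo $\kappa$. A range tree with prefix sums and fractional cascading gives the sums of $1$, $\zeta^{f(x)}$ and $\zeta^{-f(x)}$ over any rectangle in $O(\log n)$ time. In an explicit polynomial, each node stores the value at $\zeta$ of its subtree.

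Discarding the exponents above $e$ from a term merely shrinks its rectangle. So the whole sum, truncated at $e$, can be evaluated at $\zeta$ in $O((q+1)\log n)$ time. Binary search finds the least $e$ for which the truncation is nonzero, if there is one. Counting queries then give the coefficient of $z^e$.

A nonzero truncation vanishes at $\zeta$ with probability at most $4\ell/(\kappa-1)$. The tests made in an error-free execution do not depend on $\zeta$, so a union bound applies.
\done

Divide the positions into blocks whose length is now $B=\min\{\ell,\lceil\sqrt n\rceil\}$.

\medskip\noindent\textit{Evaluating a link.}
By (\ref{eq:empty}), the loss $1-z^{|f(x)-t|}$ at $x\in J$ is concave for $t\in[a,b]$. So again some vertex of (\ref{eq:simplex}) is optimal, and the score of the link is a sum of four terms once the best position $s$ is known. If $a=b$ there is nothing to choose. Otherwise call $x$ \textit{low} if $f(x)\le a$ and \textit{high} if not. Moving from $s$ to $s'>s$ changes the score by the positive number $z^{-b}(1-z^{b-a})$ times
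\begin{equation} \label{eq:move}
z^{\theta}\sum_{\substack{s<x\le s'\\ x\text{ low}}}z^{-f(x)}\ -\sum_{\substack{s<x\le s'\\ x\text{ high}}}z^{f(x)},\qquad\text{where }\theta=a+b.
\end{equation}
This consists of two terms. It depends on the link only through $\theta$ and the division into low and high, and it is nonincreasing in $\theta$.

As $a$ varies, a block has at most $B+1$ divisions into low and high. For each of them we tabulate a best $s$ in the block as a step function of the integer $\theta\in[2,2\ell]$. Insert the positions from left to right. By (\ref{eq:move}), a new position is at least as good as all earlier ones on an initial interval of $\theta$. So we remove the steps it covers entirely and split the next one by binary search. This takes $O(B\log\ell)$ sign tests per table. There are $O(n)$ tables, so they take $O(nB\log^3n)$ time.

For a link, each block inside $J$ supplies one candidate for $s$, found by binary search. The $O(B)$ remaining positions in $[i,j)$ are also candidates. The best is found with $O(B+(j-i)/B)$ tests of (\ref{eq:move}). Over all links examined this is $O(nB)$ tests: by Lemma~\ref{lem:smawk} if $B=\ell$, and because $j-i\le n+1$ otherwise.

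\medskip\noindent\textit{Comparing paths.}
Call a link \textit{long} if $B<\ell$ and its length exceeds $B$. In that case $B\ge\sqrt n$. The links of a path do not overlap, so a path has $O(B)$ long links. Any other link has $O(B)$ distinct errors, and these and their multiplicities can be listed in $O(B\log n)$ time. This is done by scanning if $j-i\le B$, and by $O(\ell)$ counting queries if $B=\ell$.

Represent the score of the chosen path to $j$ by a linked list of its long links, together with an explicit polynomial for the rest. Once the predecessor $i$ of $j$ has been chosen, this is obtained from the representation for $i$, which is left intact, in $O(B\log n)$ time.

A comparison in Lemma~\ref{lem:smawk} is between two functions on the same positions, so the one with smaller loss is the one with larger score. The difference of the scores consists of two explicit polynomials and $O(B)$ terms. By Lemma~\ref{lem:sign}, all $O(n)$ comparisons take $O(nB\log^2n)$ time. This proves Theorem~\ref{thm:strong}.\done

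\section{Final Remarks}

The cost of breaking ties among $L_0$ isotonic regressions depends on both the norm and the ordering. For $L_\infty$ it is linear time on every dag. For $L_1$ and $L_2$ on a linear order, it is within a constant factor of the standard algorithm for $L_0$ alone. In dimension 4 and above it is essentially a factor of $\ell$ for label-valued regressions, under SETH. That factor disappears if a fixed relative error in the secondary objective is acceptable.

Several gaps remain. Theorem~\ref{thm:lower} says nothing about dimensions 2 and 3. For real-valued \ellp{2} on multidimensional orders, Proposition~\ref{prop:sfm} gives polynomial time but does not approach the lower bound. On linear orders, label-valued \ellp{2} with unevenly spaced labels carries one more logarithmic factor than the real-valued problem. Finally, the algorithm for strong $L_0$ is randomized, and we do not know whether its exponent $3/2$ can be lowered.

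\end{document}
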